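# THE CONDITION NUMBER OF MAX-MIN SLICED GROMOV-WASSERSTEIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-min sliced Gromov-Wasserstein distance (MSGW) compares two point clouds through their sets of one-dimensional projections, with the directions forgotten. We ask at which clouds it comes closest to missing a change that the Gromov-Wasserstein distance (GW) detects. The answer is affine symmetry. Up to explicit shape factors, the worst ratio GW/MSGW near a $k$-dimensional cloud with $N$ affine symmetries lies between $N^{4/k}$ and $N^4$, and the fourth power is attained. This gives the exact order $n^{2k}$ of the worst local ratio for $n$ points, when $k$ is even and $k/2$ divides $n$. The extremal clouds also yield distant pairs on which the ratio exceeds a constant times $e^{0.46n}$. In contrast, sliced Wasserstein distances, which retain the directions, lose only a polynomial factor.

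## 1 INTRODUCTION

Shapes and datasets often come without common coordinates. The GW distance (Mémoli, 2011) compares them through their internal distances, but it is expensive, which has motivated sliced substitutes (Vayer et al., 2019). Anonymous (2026) proposed MSGW, in which each projection of one object may be answered by any projection of the other. That paper shows that uniform point clouds at MSGW distance zero are isometric.

A loss function is rarely driven exactly to zero, so it matters how large a discrepancy a small value can conceal. We study the following question: *at which clouds is MSGW nearly blind, and how blind can it be?*

A symmetric cloud produces the same slice in many directions. After a deformation, the minimizing player needs only one of these directions to be almost unaffected. We determine how much this freedom is worth. Table 1 summarizes the results.

| Pairs of $n$-point clouds | Largest ratio GW/MSGW |
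|---|---|
| Near a $k$-dimensional cloud with $N$ affine symmetries | between $N^{4/k}$ and $N^4$, up to shape factors |
| Near the worst $k$-dimensional cloud ($k$ even, $k/2$ divides $n$) | $\Theta_k(n^{2k})$ |
| All pairs of dimension at most $k$, for $2\le k\le n^{1-\varepsilon}$ | $n^{\Theta_\varepsilon(k)}$ |
| All pairs | at least $c\,e^{0.46n}$ |

Table 1: Conditioning of MSGW. GW and MSGW are squared distances here, so all exponents halve after taking square roots.

**Related work** The closest result is the qualitative Theorem 3.2 of Anonymous (2026). Gong et al. (2026) prove identifiability and topological equivalence, under analyticity assumptions, for a sliced inner product GW distance with one global rotation. Identifiability from projections with unknown directions is also studied in tomography (Basu & Bresler, 2000; Panaretos, 2009).

Quantitative comparisons are well developed when both measures are projected in the same direction. On measures with $n$ atoms, the loss from slicing the Wasserstein distance is polynomial in $n$ and the dimension (Doss et al., 2023; Dym et al., 2025). Park & Slepčev (2025) give a local comparison near discrete measures. Niles-Weed & Shkrob (2026) extend it, with a loss at most linear in the number of atoms, and prove a nearly matching lower bound in terms of their complexity parameter. Our results rule out any such polynomial comparison for MSGW, even locally.

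We borrow several ideas. Placing points on orthogonal circles is Lenz's construction (see Erdős, 1960). Our test functions are max filters in the sense of Cahill et al. (2022), and we control them with the envelope bound of Davenport & Schinzel (1965). We count symmetries by the closest-pair reduction from congruence testing (Akutsu, 1998; Brass & Knauer, 2002).

**Contributions**

- We construct clouds that are far apart in GW and exponentially close in MSGW (Theorem 3.2), including full-dimensional clouds with equal, isotropic covariances (Proposition 3.3).
- We bound the local condition number at every cloud of distinct points, from above and below, in terms of its affine symmetry group (Theorem 4.2).
- We find the exact order of the worst local condition number in even dimension (Theorem 4.3), and the order of the exponent in the global one (Proposition 4.4).

**Notations** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Permutations $\sigma\in S_n$ are identified with their matrices. For a symmetric matrix $M$, put $M(u)=u^\top Mu$ and $M^\sigma=\sigma M\sigma^\top$. The positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. They may change from line to line.

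## 2 BACKGROUND AND PREVIOUS WORKS

**Gromov-Wasserstein distance** An *$n$-point cloud* is a measure $\mu=\frac1n\sum_i\delta_{x_i}$ on some $\mathbb R^p$. Points may repeat unless stated otherwise. Its *dimension* is that of its affine hull, which may be smaller than $p$. All quantities below are translation invariant, so we take clouds to be centered. Following Anonymous (2026),
$$GW(\mu,\nu)=\min_{T}\sum_{i,i',j,j'}\big(|x_i-x_{i'}|^2-|y_j-y_{j'}|^2\big)^2\,T_{ij}T_{i'j'},$$
where $T$ ranges over the couplings of $\mu$ and $\nu=\frac1n\sum_j\delta_{y_j}$.

**Max-min sliced Gromov-Wasserstein distance** Let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. Then
$$MSGW(\mu,\nu)=\max\Big\{\sup_\theta\inf_\phi GW(\mu_\theta,\nu_\phi),\ \sup_\phi\inf_\theta GW(\mu_\theta,\nu_\phi)\Big\},$$
where $\theta$ and $\phi$ range over the unit spheres of the two ambient spaces. We use all directions throughout, so none of the effects below is a sampling error.

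## 3 DISTANT CLOUDS WITH NEARLY EQUAL SLICES

We start from regular polygons in orthogonal planes and compress them along one direction.

**Definition 3.1** (Polygon clouds). *Let $r\ge1$, $n\ge4r$, $m=\lfloor n/r\rfloor$ and $\lambda=\pi/m$. Let $z_1,\dots,z_n\in\mathbb C^r=\mathbb R^{2r}$ consist of the $m$-th roots of unity on each of the $r$ complex coordinate axes, together with $n-rm$ copies of the origin. Let $w\in\mathbb C^r$ be the unit vector proportional to $(1,\lambda,\dots,\lambda^{r-1})$. For $0\le s\le\frac12$, let $\mu_s$ be the cloud with points*
$$\big((I-sww^\top)^{1/2}z_i,\ 0\big)\in\mathbb R^{2r+1}.$$

Here and below, inner products and transposes are real. These clouds have dimension $2r$ and lie in the unit ball.

**Theorem 3.2** (An almost invisible compression). *For $0\le s\le\frac12$,*
$$GW(\mu_0,\mu_s)\ge\frac{s^2}{2r^2},\qquad MSGW(\mu_0,\mu_s)\le\frac{10s^2}{r}\Big(\frac\pi m\Big)^{4r}.$$

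For example, $r=5$ and $s=\frac12$ give two clouds of 100 points in $\mathbb R^{11}$ with $GW\ge0.005$ and $MSGW<10^{-16}$.

Intuitively, the minimizing player uses the symmetries to make any given direction nearly orthogonal to $w$. Each polygon cancels the error left by the previous one, up to a factor $\lambda$. The spare coordinate lets this player also shrink a slice, which squares the remaining error. Exponential decay persists without that coordinate, and even after whitening.

**Proposition 3.3** (Isotropic clouds). *Let $r\ge2$ and $m\ge13$. There are $rm$-point clouds $\nu,\nu'$ in the unit ball of $\mathbb R^{2r-1}$, both with covariance $I/(2r)$, such that*
$$GW(\nu,\nu')\ge\frac1{30r},\qquad MSGW(\nu,\nu')\le256\Big(\frac\pi m\Big)^{2r-2}.$$

## 4 THE CONDITION NUMBER OF MSGW

We now show that symmetry is the general source of local instability, and that the polygon clouds are the worst case.

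**Definition 4.1** (Condition number). *Let $\mu$ be a cloud of $n$ distinct points with dimension $k\ge1$. Its condition number $\kappa(\mu)$ is the infimum of the numbers $K$ such that*
$$GW(\nu,\nu')\le K\cdot MSGW(\nu,\nu')$$
*for all $k$-dimensional $n$-point clouds $\nu,\nu'$, in any ambient spaces, that are sufficiently close to $\mu$ in GW.*

Let $\mathrm{Aut}(\mu)$ be the group of affine bijections of the affine hull of $\mu$ that permute its points. Let $\Sigma$ be the covariance of $\mu$ on this hull. We use two shape factors, the largest leverage and the aspect ratio:
$$\ell=\max_i x_i^\top\Sigma^{-1}x_i\in[k,n],\qquad \chi=\|\Sigma\|\,\|\Sigma^{-1}\|.$$

**Theorem 4.2** (Symmetry governs conditioning). *For every $k$-dimensional cloud $\mu$ of distinct points,*
$$\frac{c_k}{\ell\,\chi^4}\,|\mathrm{Aut}(\mu)|^{4/k}\ \le\ \kappa(\mu)\ \le\ C_k\,\ell\,|\mathrm{Aut}(\mu)|^4 .$$

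The number of points does not appear. Thus, in a family of clouds with fixed dimension and bounded shape factors, the condition numbers are bounded if and only if the symmetry groups have bounded order.

**Theorem 4.3** (Exact order of the worst case). *Every $k$-dimensional cloud of $n$ distinct points satisfies $\kappa(\mu)\le C_kn^{2k}$. If $k$ is even, $n\ge2k$ and $k/2$ divides $n$, then*
$$c_k\,n^{2k}\ \le\ \sup_\mu\kappa(\mu)\ \le\ C_k\,n^{2k},$$
*where the supremum is over all such clouds. For each even $k$, the exponent $4$ in the upper bound of Theorem 4.2 cannot be lowered.*

For instance, a regular $n$-gon in $\mathbb R^3$ has condition number of order $n^4$, and no planar cloud is worse by more than a constant factor.

The method also bounds the ratio for distant pairs. Let $K(n,k)$ be the least constant with $GW\le K(n,k)\cdot MSGW$ for all pairs of $n$-point clouds of dimension at most $k$.

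**Proposition 4.4** (Global comparison). *Let $k\ge2$, $r=\lfloor k/2\rfloor$ and $n\ge4r$. Then*
$$\frac1{20r}\Big(\frac{\lfloor n/r\rfloor}{\pi}\Big)^{4r}\le K(n,k)\le C\,n^{8k+11}.$$
*In particular, $\log K(n,k)=\Theta_\varepsilon(k\log n)$ as $n\to\infty$, uniformly for $2\le k\le n^{1-\varepsilon}$. Moreover, $K(n,n)\ge c\,e^{0.46n}$ for $n\ge9$.*

**Remark 4.5** (Sorting). In practice, one-dimensional GW is replaced by the better of the two monotone matchings, which need not be optimal. All our results hold for this version too. The replacement can only increase MSGW, and each of our upper bounds on MSGW is achieved by a monotone matching.

## 5 CONCLUSION AND FUTURE WORK

Letting each slice choose its own partner makes MSGW invariant to rotations. It also allows a symmetric cloud to hide deformations, at a cost that reaches the fourth power of the number of symmetries and can be exponential in the number of points.

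Our exact order is local, and the neighborhood in Definition 4.1 depends on the cloud. For fixed even $k$, we only place the exponent of $K(n,k)$ between $2k$ and $8k+11$. Whether distant pairs can be substantially worse than nearby ones remains open, as does the exact local order for odd $k$.

# Supplementary material

Section A collects the tools, and Section B proves the results in the order stated.

## A GRAM MATRICES AND QUADRATIC ENVELOPES

### A.1 GW AND SLICES IN TERMS OF GRAM MATRICES

Write the points of a cloud as the rows of $X$, and let $G=XX^\top$ be its Gram matrix. A *slice* is a vector $v=X\theta\in\mathbb R^n$ with $|\theta|=1$, which we also regard as a cloud on the line. We use three facts.

- Every slice lies in the range of $G$ and satisfies $\langle u,v\rangle^2\le G(u)$ for all $u$.
- If $G(u)>0$, then $v=Gu/\sqrt{G(u)}$ is a slice attaining equality. To see this, take $\theta=X^\top u/|X^\top u|$.
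- If the cloud lies in a hyperplane, then $X\theta$ is a slice for every $|\theta|\le1$.

The reduction to permutations in the next lemma is known (see Vayer et al., 2019).

**Lemma A.1.** *If two $n$-point clouds have Gram matrices $G$ and $H$, their GW distance is $\min_\sigma\mathcal C(G-H^\sigma)$, where*
$$\mathcal C(D)=n^{-2}\big(4\|D\|_F^2+2n|\mathrm{diag}\,D|^2+2(\mathrm{tr}\,D)^2\big).$$

*Proof.* For centered clouds, the cost of a coupling $T$ is a constant minus
$$4\sum_{i,j}T_{ij}|x_i|^2|y_j|^2+8\Big\|\sum_{i,j}T_{ij}x_iy_j^\top\Big\|_F^2.$$
The cost is therefore concave, and by Birkhoff's theorem a permutation minimizes it. The cost of a permutation is $n^{-2}\sum_{i,j}(D_{ii}+D_{jj}-2D_{ij})^2$ with $D=G-H^\sigma$. Expanding gives $\mathcal C(D)$, because the rows of $D$ sum to zero. $\square$

Since $(\mathrm{tr}\,D)^2\le n|\mathrm{diag}\,D|^2$, we have
$$\frac4{n^2}\big(\|D\|_F^2+(\mathrm{tr}\,D)^2\big)\le\mathcal C(D)\le\frac4{n^2}\big(\|D\|_F^2+n|\mathrm{diag}\,D|^2\big).\tag{1}$$
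For a slice $v$ and $\xi\ge0$, the identity matching gives
$$GW\Big(v,\frac v{\sqrt{1+\xi}}\Big)\le\frac{\xi^2}{n^2}\Big(6|v|^4+2n\sum_iv_i^4\Big).\tag{2}$$
Finally, put $\delta=\frac n2\sqrt{MSGW(\nu,\nu')}$. By (1) and compactness of the spheres, every permuted slice $v$ of either cloud has a partner $v'$, a permuted slice of the other cloud, with
$$\|vv^\top-v'v'^\top\|_F\le\delta.\tag{3}$$

### A.2 MAXIMA OF QUADRATIC FORMS

Fix an orthonormal basis $f_1,\dots,f_d$ of a Euclidean space. Let $\mathcal E$ be the set of the $d^2$ vectors $f_i$ and $f_i\pm f_j$ with $i<j$.

**Lemma A.2.** *Let $F$ be the maximum of at most $N$ quadratic forms, and put $t=1/(32d^2N)$. Call $u$ regular if a single one of the forms equals $F$ at $u$ and at all points $u\pm th$ with $h\in\mathcal E$. The regular points fill at least $3/4$ of any axis-parallel unit cube.*

*Proof.* Discard repeated forms. At almost every $u$, the maximizing form is then unique. The upper envelope of $N$ univariate polynomials of degree at most two has at most $2N-1$ pieces (Davenport & Schinzel, 1965). So, on any line parallel to $h$, the points within distance $t|h|$ of a breakpoint have total length at most $4Nt|h|$. The projection of the cube onto $h^\perp$ has volume at most $\sqrt2$, and $|h|\le\sqrt2$. Each $h$ therefore excludes volume at most $8Nt$, and the total is at most $1/4$. $\square$

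**Lemma A.3.** *Let $D$ be a quadratic form with $\mathrm{tr}\,D\ge0$, and let $\zeta\ge0$ and $t>0$. Suppose that $D(u)\ge-\zeta$ and $D(u\pm th)\le\zeta$ for all $h\in\mathcal E$. Then $\|D\|_F\le2d^2\zeta/t^2$.*

*Proof.* The identity $2t^2D(h)=D(u+th)+D(u-th)-2D(u)$ gives $D(h)\le B:=2\zeta/t^2$ on $\mathcal E$. Thus $D_{ii}\le B$, and the trace condition gives $D_{ii}\ge-(d-1)B$. From $D_{ii}+D_{jj}\pm2D_{ij}\le B$ we get $|D_{ij}|\le dB$. Every entry is therefore at most $dB$ in absolute value. $\square$

## B PROOFS

### B.1 PROOF OF THEOREM 3.2

Let $\mathcal G$ be the group of maps of $\mathbb C^r$ that permute the coordinates and multiply each by an $m$-th root of unity. Let $Z$ be the real matrix with rows $z_i$. Then $Z^\top Z=\frac m2I$, and $Zg\theta$ is a permutation of $Z\theta$ for each $g\in\mathcal G$.

**Lemma B.1.** *Let $a\in\mathbb C^r$ have positive real coordinates with $a_{j+1}\ge\lambda a_j$. For every $\theta\in\mathbb C^r$ there is $g\in\mathcal G$ with $|\langle g\theta,a\rangle|\le\lambda a_r|\theta|$.*

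*Proof.* Permute the coordinates so that $|\theta_1|\le\dots\le|\theta_r|$. The numbers $b_j=a_j|\theta_j|$ then satisfy $b_{j+1}\ge\lambda b_j$. We choose roots of unity $\omega_j$ in turn so that the sums
$$R_j=\sum_{i\le j}a_i\,\mathrm{Re}(\omega_i\theta_i)$$
satisfy $|R_j|\le\lambda b_j$.

At step $j$ we have $|R_{j-1}|\le b_j$, by induction or because $R_0=0$. Hence $R_{j-1}+b_j\cos\psi=0$ for some angle $\psi$. Choose $\omega_j$ so that the argument of $\omega_j\theta_j$ is within $\pi/m=\lambda$ of $\psi$; if $\theta_j=0$, any choice will do. Then $|R_j|\le\lambda b_j$. The case $j=r$ is the claim. $\square$

Put $\tau=m/(2n)$. Since $m\ge4$, we have $2/(5r)\le\tau\le1/(2r)$. The traces of the Gram matrices of $\mu_0$ and $\mu_s$ differ by $s|Zw|^2=sn\tau$. By (1),
$$GW(\mu_0,\mu_s)\ge4s^2\tau^2\ge s^2/(2r^2).$$

The slices of $\mu_s$ are exactly the vectors $Z\theta$ with
$$|\theta|^2+\frac s{1-s}\langle\theta,w\rangle^2\le1.\tag{4}$$
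In particular, each of them is a slice of $\mu_0$.

Conversely, let $v=Z\theta$ with $|\theta|\le1$. By Lemma B.1, after permuting $v$ we may assume $|\langle\theta,w\rangle|\le\lambda^r$. The left side of (4) is then at most $1+\xi$, where $\xi=2s\lambda^{2r}$. So $v/\sqrt{1+\xi}$ is a slice of $\mu_s$. Since $|v|^2\le n\tau$ and $|v_i|\le1$, equation (2) gives
$$MSGW(\mu_0,\mu_s)\le\xi^2(6\tau^2+2\tau)\le20s^2\tau\lambda^{4r}\le\frac{10s^2}r\lambda^{4r}.\qquad\square$$

### B.2 PROOF OF PROPOSITION 3.3

Take $n=rm$, and note that $\lambda\le\frac14$. Let $w'$ be the unit vector proportional to $(1,1,\lambda,\dots,\lambda^{r-2})$. Let $\nu$ and $\nu'$ be the orthogonal projections of the points $z_i$ onto $w^\perp$ and $w'^\perp$, each identified with $\mathbb R^{2r-1}$. Both have covariance $I/(2r)$.

A slice of $\nu$ is $Z\theta$ for a unit vector $\theta\perp w$. Lemma B.1 gives $g$ with $|\langle g\theta,w'\rangle|\le\eta:=\lambda^{r-1}$. There is thus a unit vector $\phi\perp w'$ with $|g\theta-\phi|\le2\eta$. The entries of $Zg\theta$ and $Z\phi$ lie in $[-1,1]$ and differ by at most $2\eta$, and this remains true after sorting. Corresponding squared distances differ by at most $16\eta$. The same argument applies with $w$ and $w'$ exchanged, so $MSGW(\nu,\nu')\le256\eta^2$.

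For a vector $a$ with real coordinates, $\frac1n\sum_i\langle z_i,a\rangle^4=\frac3{8r}\sum_ja_j^4$. The points of the two clouds have squared norms $1-\langle z_i,w\rangle^2$ and $1-\langle z_i,w'\rangle^2$. The diagonal term in Lemma A.1 and the triangle inequality give
$$GW(\nu,\nu')\ge\frac3{4r}\Big(\big(\textstyle\sum_jw_j^4\big)^{1/2}-\big(\sum_jw_j'^4\big)^{1/2}\Big)^2.$$
The first square root is at least $w_1^2\ge1-\lambda^2\ge15/16$. The second is at most $\max_jw_j'\le1/\sqrt2$. The right side therefore exceeds $1/(30r)$. $\square$

### B.3 PROOF OF THEOREM 4.2

Let $G_0$ be the Gram matrix of $\mu$, let $V\subset\mathbb R^n$ be its $k$-dimensional range, and let $P$ be the orthogonal projection onto $V$. Then $\ell=n\max_i|Pe_i|^2$, where $e_i$ are the standard basis vectors.

A permutation of the centered points is induced by a linear map exactly when it preserves $V$. Since the points are distinct, we may identify $\mathrm{Aut}(\mu)$ with
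$$\Gamma=\{\gamma\in S_n:\gamma V=V\}.$$
This group commutes with $P$ and acts faithfully and orthogonally on $V$. Put $N=|\Gamma|$.

#### B.3.1 THE UPPER BOUND

Consider a sequence of pairs $\nu,\nu'$ of $k$-dimensional clouds tending to $\mu$ in GW. We suppress the sequence index. It suffices to prove $GW(\nu,\nu')\le C_k\ell N^4\,MSGW(\nu,\nu')$ along a subsequence.

By (1), we can label the points so that the Gram matrices $G,H$ of $\nu,\nu'$ tend to $G_0$. All ranks equal $k$, so the projections onto their ranges tend to $P$. Since $GW(\nu,\nu')\to0$, there is nothing to prove unless $\delta=\frac n2\sqrt{MSGW(\nu,\nu')}$ tends to zero. Exchanging the clouds when necessary, assume that $\mathrm{tr}(PGP)\le\mathrm{tr}(PHP)$. For $u\in V$, put
$$F_G(u)=\max_{\gamma\in\Gamma}G^\gamma(u),\qquad F_H(u)=\max_{\gamma\in\Gamma}H^\gamma(u).$$

**Step 1: generic slices can only be matched through symmetries.** Call a nonzero $u\in V$ *generic* if $\sigma G_0^\gamma u\notin V$ for all $\gamma\in\Gamma$ and $\sigma\in S_n\setminus\Gamma$. Each $G_0^\gamma$ is invertible on $V$, so the other vectors form a finite union of proper subspaces. Fix a compact set $\mathcal K$ of generic vectors.

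For $u\in\mathcal K$ and $\alpha\in\Gamma$, the vector $v=G^\alpha u/\sqrt{G^\alpha(u)}$ is a permuted slice of $\nu$. By (3), it has a partner $v'$, which is the image of a slice of $\nu'$ under some $\beta\in S_n$. We claim that, far enough along the sequence, $\beta\in\Gamma$ for all such $u$ and $\alpha$.

Otherwise, pass to a subsequence on which $\alpha$ and $\beta\notin\Gamma$ are fixed and $u\to u_0\in\mathcal K$. Then $v$ tends to a nonzero multiple of $G_0^\alpha u_0$. Since $\delta\to0$, the vector $v'$ has the same limit up to sign. This limit lies in $\beta V$, so $\beta^{-1}G_0^\alpha u_0\in V$. This contradicts the genericity of $u_0$ and proves the claim.

From (3) we also get
$$G^\alpha(u)=\langle u,v\rangle^2\le\langle u,v'\rangle^2+\delta|u|^2\le H^\beta(u)+\delta|u|^2.\tag{5}$$
The same reasoning applies with the clouds exchanged. Hence
$$|F_G(u)-F_H(u)|\le\delta|u|^2\qquad(u\in\mathcal K).\tag{6}$$

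**Step 2: the Gram matrices nearly agree on $V$.** Identify $V$ with $\mathbb R^k$ by an orthonormal basis, and put $t=1/(32k^2N)$. Choose $\mathcal K$, depending only on $\mu$, so that for at least $3/4$ of the points $u\in[0,1]^k$ it contains $u$ and all $u\pm th$ with $h\in\mathcal E$. By Lemma A.2, a set $U$ of measure at least $1/2$ consists of such points that are also regular for $F_G$.

For $u\in U$, choose $\alpha\in\Gamma$ with $G^\alpha=F_G$ at $u$ and at all $u\pm th$. Take $\beta\in\Gamma$ from Step 1, and put $D=H^\beta-G^\alpha$. All the points involved have squared norm at most $4k$. By (5) and (6),
$$D(u)\ge-4k\delta,\qquad D(u\pm th)\le(F_H-F_G)(u\pm th)\le4k\delta.$$
Moreover, $\mathrm{tr}(PDP)\ge0$, because $\alpha$ and $\beta$ commute with $P$. Lemma A.3 gives
$$\|PDP\|\le C_kN^2\delta.\tag{7}$$

**Step 3: their ranges nearly agree.** Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $H^\beta$ and $G^\alpha$. We have $(I-\Pi)v'=0$ and $vv^\top u=G^\alpha u$. So (3) gives
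$$|(I-\Pi)Du|=|(I-\Pi)(vv^\top-v'v'^\top)u|\le\sqrt k\,\delta.\tag{8}$$
There are $N^2$ pairs $(\alpha,\beta)$. We can therefore fix one that satisfies (7), and satisfies (8) on a subset of the cube of measure at least $1/(2N^2)$.

If $L=(I-\Pi)DP$ is nonzero, this subset lies in a slab of width $2\sqrt k\,\delta/\|L\|$. A slab meets the unit cube in volume at most $\sqrt k$ times its width, because its unit normal has a coordinate of size at least $1/\sqrt k$. Thus
$$\|(I-\Pi)DP\|\le4kN^2\delta.\tag{9}$$

**Step 4: conclusion.** By the definition of the projections,
$$(I-\Pi)D(I-\Pi')=0.\tag{10}$$
Let $\varepsilon=\max(\|\Pi-P\|,\|\Pi'-P\|)$, which tends to zero. Equations (9) and (10) give
$$\|(I-P)DP\|\le4kN^2\delta+\varepsilon\|D\|,\qquad\|(I-P)D(I-P)\|\le2\varepsilon\|D\|.$$
Together with (7) and the symmetry of $D$, this yields $\|D\|\le C_kN^2\delta+4\varepsilon\|D\|$. Since $D$ has rank at most $2k$, eventually $\|D\|_F\le C_kN^2\delta$.

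It remains to bound the diagonal. By (10), $D=\Pi D+(I-\Pi)D\Pi'$, and so
$$|D_{ii}|\le|\Pi e_i|\,|De_i|+|D(I-\Pi)e_i|\,|\Pi'e_i|.$$
Eventually $|\Pi e_i|$ and $|\Pi'e_i|$ are at most $2\sqrt{\ell/n}$ for all $i$. Hence $n|\mathrm{diag}\,D|^2\le16\ell\|D\|_F^2$. By (1),
$$GW(\nu,\nu')\le\mathcal C(D)\le C_k\,\ell N^4\delta^2/n^2\le C_k\,\ell N^4\,MSGW(\nu,\nu').\qquad\square$$

#### B.3.2 THE LOWER BOUND

Let $Q$ be the inverse of $G_0$ on $V$. For a quadratic form $S$ on $V$, put
$$\rho_\varepsilon(v)=\min_{\gamma\in\Gamma}(Q+\varepsilon S)(\gamma v).$$

**Lemma B.2.** *There are a form $S$ with $\|S\|=1$ and a number $0<\eta\le C_kN^{-2/k}$ such that, for all small $\varepsilon>0$ and all $v\in V$,*
$$\rho_0(v)\le\rho_\varepsilon(v)\le\rho_0(v)+2\eta\varepsilon|v|^2.$$

*Proof.* By Jordan's theorem (Jordan, 1878), every finite subgroup of $O(k)$ has an abelian subgroup of index at most $C_k$. Let $A$ be such a subgroup of $\Gamma$. If $|A|\le2^k$, take $S=I$ and $\eta=1$.

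Otherwise, let $J\ge1$ be the largest integer with $2^kJ^{k/2}<|A|$, and put $\eta=2\pi/J\le C_kN^{-2/k}$. The space $V$ splits orthogonally into lines on which $A$ acts by signs and at most $k/2$ planes on which it acts by rotations. Divide each circle of angles into $J$ equal arcs. Two distinct elements of $A$ have the same signs and the same arcs. Their quotient $g\ne I$ fixes the lines and rotates each plane by at most $\eta$. In particular, $\|g-I\|\le\eta$.

The claim is invariant under $\Gamma$, so assume that $v$ minimizes $Q$ on its orbit.

*Case 1: $Q\circ g=Q$.* Take $S=aa^\top$, where $a$ is a unit vector in a plane that $g$ rotates nontrivially. The lower bound holds because $S$ is positive semidefinite. Some power of $g$ satisfies $|\langle a,g^jv\rangle|\le\min(1,\eta)|v|$. Since $Q(g^jv)=Q(v)$, this gives the upper bound.

*Case 2: $Q\circ g\ne Q$.* Put $S_\pm=Q\circ g^{\pm1}-Q$ and $S=S_+/\|S_+\|$. For small $\varepsilon$, the form $Q+\varepsilon S$ is a convex combination of $Q$ and $Q\circ g$, which gives the lower bound. Next, $S_++S_-=S_+-S_+\circ g^{-1}$ has norm at most $2\eta\|S_+\|$. The minimality of $v$ gives $S_-(v)\ge0$. Hence $S(v)\le2\eta|v|^2$, which gives the upper bound. $\square$

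Let $G_\varepsilon$ equal $(Q+\varepsilon S)^{-1}$ on $V$ and zero on $V^\perp$. Let $\nu_\varepsilon$ be a cloud with this Gram matrix in a hyperplane of $\mathbb R^{k+1}$. Then $\nu_0$ is isometric to $\mu$. The slices of $\nu_\varepsilon$ are the vectors $v\in V$ with $(Q+\varepsilon S)(v)\le1$. So every $v\in V$ with $\rho_\varepsilon(v)\le1$ is a permuted slice of $\nu_\varepsilon$.

By Lemma B.2, each slice of $\nu_\varepsilon$ is a permuted slice of $\nu_0$. Conversely, put $\Lambda=\|G_0\|$. Each slice $v$ of $\nu_0$ satisfies
$$|v|^2\le\Lambda,\qquad n\sum_iv_i^4\le\ell|v|^4,\qquad\rho_\varepsilon(v)\le1+2\eta\varepsilon\Lambda.$$
Equation (2) therefore gives
$$MSGW(\nu_0,\nu_\varepsilon)\le32\,\ell\,\eta^2\varepsilon^2\Lambda^4/n^2.$$

For small $\varepsilon$, the matrix $G_0$ is the closest to $G_\varepsilon$ among the finitely many matrices $G_0^\sigma$. Also, $G_\varepsilon-G_0=-\varepsilon G_0SG_0+O(\varepsilon^2)$ and $\|G_0SG_0\|\ge(\Lambda/\chi)^2$. By (1),
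$$GW(\nu_0,\nu_\varepsilon)\ge(4-o(1))\,\varepsilon^2\Lambda^4/(\chi^4n^2).$$
Letting $\varepsilon\to0$ gives $\kappa(\mu)\ge1/(8\ell\chi^4\eta^2)\ge c_kN^{4/k}/(\ell\chi^4)$. $\square$

### B.4 PROOF OF THEOREM 4.3

**Lemma B.3.** *In the notation of Section B.3, $N\le C_kn^{\lfloor k/2\rfloor}$ and $\ell N\le C_kn^{\lceil k/2\rceil}$.*

*Proof.* Let $b(k)$ be the largest order of a subgroup of $O(k)$ that preserves a spanning set of at most $n$ vectors, with $b(0)=1$. Take such a group $\Delta$ and a nonzero vector $x$ of the set, with orbit $O$.

If $O\subset\{x,-x\}$, the stabilizer of $x$ has index at most two. It acts faithfully on $x^\perp$ and preserves the projected set. So $|\Delta|\le2b(k-1)$.

Otherwise, a nearest neighbor $x'$ of $x$ in $O$ is not $-x$, and is thus linearly independent of $x$. By transitivity, any two points of $O$ are at least $|x-x'|$ apart. Comparing volumes of balls shows that $x$ has at most $3^k$ nearest neighbors. The subgroup fixing both $x$ and $x'$ therefore has index at most $3^k|O|$. It acts faithfully on $\{x,x'\}^\perp$, so $|\Delta|\le3^k|O|\,b(k-2)$.

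Since $|O|\le n$, induction gives $b(k)\le C_kn^{\lfloor k/2\rfloor}$. The group $\Gamma$ preserves the spanning set $\{Pe_i\}$ of $V$, which proves the first bound.

For the second, let $x$ be the longest $Pe_i$. Since $|x|^2=\ell/n$ and $\sum_i|Pe_i|^2=k$, we have $|O|\le kn/\ell$. The two cases give $\ell N\le2n\,b(k-1)$ or $\ell N\le3^kkn\,b(k-2)$. Both are at most $C_kn^{\lceil k/2\rceil}$. $\square$

Theorem 4.2 and Lemma B.3 give
$$\kappa(\mu)\le C_k(\ell N)N^3\le C_kn^{\lceil k/2\rceil+3\lfloor k/2\rfloor}\le C_kn^{2k}.$$

Now let $k=2r$ and $n=rm$ with $m\ge4$. The polygon cloud $\mu_0$ has distinct points. Letting $s\to0$ in Theorem 3.2 gives
$$\kappa(\mu_0)\ge\frac1{20r}\Big(\frac m\pi\Big)^{4r}=c_kn^{2k}.$$
This cloud has $\ell=k$, and $N\le C_kn^{k/2}$ by Lemma B.3. As $n\to\infty$, no exponent smaller than $4$ can hold in Theorem 4.2. $\square$

### B.5 PROOF OF PROPOSITION 4.4

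The lower bound follows from Theorem 3.2. Taking $r=\lfloor n/9\rfloor$ in that theorem gives $K(n,n)\ge c\,e^{0.46n}$, because $\frac49\log\frac9\pi>0.467$.

For the upper bound, let the clouds have Gram matrices $G=XX^\top$ and $H$, named so that $\mathrm{tr}\,G\le\mathrm{tr}\,H$. This time maximize over all permutations:
$$F_G(u)=\max_{\sigma\in S_n}G^\sigma(u)=\Big(\max_{|\theta|=1}\max_{\sigma\in S_n}\langle u,\sigma X\theta\rangle\Big)^2\qquad(u\in\mathbb R^n).$$
Define $F_H$ likewise. By (3), $|F_G(u)-F_H(u)|\le\delta|u|^2$ everywhere.

If $u_1\le\dots\le u_n$, the inner maximum is attained by sorting $X\theta$. An arrangement of $M\ge1$ hyperplanes through the origin of $\mathbb R^k$ has at most $2\sum_{j<k}\binom{M-1}j\le2M^{k-1}$ regions (Cover, 1965). Apply this to the hyperplanes $(x_i-x_j)^\perp$, $x_i\ne x_j$, in the span of the cloud. A single permutation sorts $X\theta$ on the closure of each region. On increasing vectors, $F_G$ is therefore the maximum of at most $N=2n^{2k-2}$ fixed forms $G^\sigma$.

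Apply Lemma A.2 to these forms, with $d=n$ and the cube $\prod_i[4i,4i+1]$. We obtain a regular point $u$ and its form $G^\alpha$. The points $u$ and $u\pm th$ are increasing and have squared norm at most $36n^3$. Choose $\beta$ with $H^\beta(u)=F_H(u)$. Then $D=H^\beta-G^\alpha$ satisfies the hypotheses of Lemma A.3 with $\zeta=36n^3\delta$. Since $t=1/(32n^2N)$, we get $\|D\|_F\le Cn^9N^2\delta$. By (1),
$$GW\le\frac8n\|D\|_F^2\le Cn^{19}N^4\,MSGW\le Cn^{8k+11}\,MSGW.$$

Finally, if $2\le k\le n^{1-\varepsilon}$, then $r\ge k/3$ and $\lfloor n/r\rfloor\ge n^\varepsilon$. The two bounds then give $\log K(n,k)=\Theta_\varepsilon(k\log n)$. $\square$
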